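# The regret of quantum contextual bandits with a prescribed energy spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a quantum contextual bandit, a learner is shown an observable, selects one of $k$ unknown $d$-dimensional states, and collects the eigenvalue obtained by measuring it. The known lower bound uses Pauli observables, which reveal one bit per round, whereas a generic Hamiltonian reveals one of $d$ outcomes. We study how the regret depends on the spectrum $\lambda_1\ge\dots\ge\lambda_d$ of the contexts when their eigenbases are arbitrary. For fixed $k\ge2$, $d\ge4$ and every spectrum, the minimax regret over $T\ge k$ rounds is
$$\max_{1\le r\le d/2}\ (\lambda_r-\lambda_{d+1-r})\,\min\big\{T^{3/4},\ (rd)^{1/6}T^{2/3},\ d\sqrt T\big\}$$
up to a factor $d^{o(1)}\sqrt{\ln T}$. Thus resolving all energy levels gives no polynomial advantage in the worst case, while low rank does, through an intermediate $T^{2/3}$ regime. The lower bound uses Ruzsa–Szemerédi graphs to build nearly $d^2$ eigenbases, each sensitive to a single parameter of the state.

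## I. Introduction

A recommender system for quantum data receives a stream of tasks and must match each one to a quantum resource that it knows only through measurements. Brahmachari, Lumbreras and Tomamichel [1] formalized this as the *quantum contextual bandit* (QCB), building on the multi-armed quantum bandit [2]; see also [3]. The tasks are observables and the resources are $k$ unknown states. They quote a regret bound $\tilde O(d\sqrt{kT})$ from the theory of linear bandits [4] and give a lower bound of the same order using Pauli observables. Their main application is to recommend a low energy state for a given Hamiltonian.

Hamiltonians differ from Pauli observables in two ways that might allow a smaller regret. First, a nondegenerate energy measurement identifies an eigenvector, and a linear bandit algorithm uses only the numerical value of the outcome. In tomography, passing from two outcomes to $d$ outcomes lowers the sample complexity from about $d^4$ to $d^3$ [5, 6], so one could hope to save a factor $\sqrt d$ in the regret. Second, most eigenvalues may be close to each other. The extreme case is a rank-one projector, where the task is to recommend the state of highest fidelity with a target.

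Some related bounds are known. Regret of order $T^{3/4}$ in high-dimensional linear problems goes back to Abe and Long [7]. For the QCB with fixed $k$, an upper bound $\tilde O(T^{3/4})$ follows by combining online learning of quantum states [8] with the reduction of Foster and Rakhlin [9]. For online learning with rank-$r$ effects and Lipschitz losses, Bansal and Liu [11], improving on [10], obtained the tight regret $\Theta(\sqrt{T\ln(1+r)})$, in which the rank matters only logarithmically. Ng [12] studied the choice of measurement in a bandit with one fixed reward observable. We know of no earlier QCB lower bound for nondegenerate contexts, or of one that depends on the spectrum.

In this work the contexts are arbitrary unitary conjugates of one Hamiltonian. We prove lower and upper bounds that give the formula in the abstract (Theorems 5 and 8). They also cover context sets of any given size. For general $k$ they differ by a further factor $\sqrt k$. We also show, for every $k$ and every spectrum, that $d^2$ contexts force regret $\Omega((\lambda_1-\lambda_d)\,d\sqrt{kT})$ once $T\ge kd^5\ln d$ (Theorem 6). Hence no assumption on the spectrum improves the long-run rate of [1]. For rank-one contexts and fixed $k$, the horizon $d^5$ is optimal up to logarithms.

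The main difficulty is to prevent a $d$-outcome measurement from informing the learner about other contexts. Perturbing a state in directions to which the available measurements are insensitive is the idea behind the tomography bounds of Acharya, Dharmavarapu, Liu and Yu [5]. For their product Pauli bases, only $d^{\log_2 3}$ Pauli directions are visible from a single basis. We obtain nearly $d^2$ such directions by placing the unknown matrix entries on the edges of a dense graph that splits into large induced matchings [13, 14]. The resulting Hamiltonians are not local in general, and the algorithm that matches them is not computationally efficient.

Section II fixes the model. Section III proves the lower bounds and Section IV gives the algorithm. Section V evaluates the bounds for several recommendation tasks and compares them with [1].

## II. The model

We write $[m]=\{1,\dots,m\}$ and $\mathcal S_d$ for the set of density matrices on $\mathbb C^d$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. The letter $C$ denotes absolute constants. Throughout, $d\ge4$, $T\ge k\ge2$ and $c\in\{1,2,\dots\}\cup\{\infty\}$. We fix a Hermitian matrix $H$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$.

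**Definition 1 (QCB with the spectrum of $H$).** An instance consists of an environment $\gamma=(\rho_1,\dots,\rho_k)\in\mathcal S_d^k$ and a distribution $P$ supported on at most $c$ matrices $UHU^\dagger$ with $U$ unitary. In round $t\in[T]$:

1. A context $O_t$ is drawn independently from $P$ and shown to the learner.
2. The learner selects an action $A_t\in[k]$.
3. The observable $O_t$ is measured on a fresh copy of $\rho_{A_t}$, and the learner receives the resulting eigenvalue $R_t$.

The regret of a policy $\pi$ and the minimax regret are
$$\mathrm{Regret}_T^{\gamma,P,\pi}=\mathbb E\sum_{t=1}^T\Big(\max_{a}\operatorname{Tr}(\rho_aO_t)-R_t\Big),\qquad \mathfrak R=\inf_\pi\sup_{\gamma,P}\mathrm{Regret}_T^{\gamma,P,\pi}.$$
The policy may depend on $H,c,k$ and $T$.

Our bounds involve $H$ only through its *spectral spread* [15],
$$w_r=\lambda_r-\lambda_{d+1-r},\qquad 1\le r\le d/2 .$$
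This sequence is nonnegative and nonincreasing. It is the same for $H$ and $-H$, so the results apply equally to energy minimization. With $n=T/k$, define
$$N_r=\min\big\{c,\ d^2,\ (rdn)^{1/3},\ \sqrt n\big\},\qquad \Phi=\max_{1\le r\le d/2}w_r\sqrt{kTN_r}.\tag{1}$$

## III. Lower bound

We start from a classical bandit with $m$ unrelated contexts, and then realize it exactly with quantum states and conjugates of $H$.

### A. A classical bandit

Fix $m\ge1$, $p\in[\frac14,\frac12]$ and $\kappa\ge0$. An instance is a family of vectors $x^{(a)}\in[-\frac14,\frac14]^m$, $a\in[k]$. In each round the learner sees a uniformly random $j\in[m]$ and chooses $a$. It observes a symbol $+$, $-$ or $0$ with respective probabilities
$$p+\tfrac12x^{(a)}_j,\qquad p-\tfrac12x^{(a)}_j,\qquad 1-2p,\tag{2}$$
and incurs regret $\kappa(\max_b x^{(b)}_j-x^{(a)}_j)$.

To draw a random instance, take independent uniform pairs $(a_j,\xi_j)\in[k]\times\{\pm1\}$ and set
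$$x_j^{(a)}=\Delta\,\xi_j\,\mathbb I\{a_j=a\}.\tag{3}$$
The next lemma is the argument of Auer, Cesa-Bianchi, Freund and Schapire [16], with room left to discard some instances.

**Lemma 2.** *Let $0<\Delta\le\frac14\min\{1,\sqrt{km/T}\}$, and let $\mathcal G$ be a set of instances (3) of probability at least $15/16$. Every policy has expected regret at least $\kappa\Delta T/16$ on some instance in $\mathcal G$.*

*Proof.* Fix $j$ and the pairs of all other contexts. Let $\mathbb P_a$ be the law of the interaction when $(a_j,\xi_j)=(a,+1)$, and $\mathbb P_0$ its law when $x_j^{(b)}=0$ for all $b$. Let $T_{j,a}$ count the rounds with context $j$ and action $a$. Since $\Delta^2/(4p^2)\le\frac14$, the chain rule for relative entropy gives
$$D(\mathbb P_0\|\mathbb P_a)=-p\ln\Big(1-\frac{\Delta^2}{4p^2}\Big)\,\mathbb E_0T_{j,a}\le2\Delta^2\,\mathbb E_0T_{j,a}.$$
Let $\pi_t(a|j)$ be the probability, as a function of the history, that the policy plays $a$ if context $j$ arrives in round $t$. We have $\sum_a\mathbb E_0T_{j,a}=T/m$. By the inequalities of Pinsker and Jensen,
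$$\frac1k\sum_a\mathbb E_a\pi_t(a|j)\le\frac1k+\sqrt{\frac{\Delta^2T}{km}}\le\frac34 .$$
As $\xi_j=+1$ with probability $\frac12$, the regret averaged over (3) is at least $\kappa\Delta T/8$. No instance has regret above $\kappa\Delta T$, so those outside $\mathcal G$ contribute at most $\kappa\Delta T/16$ to this average. ∎

### B. Induced matchings

A matching in a graph is *induced* if no other edge of the graph joins two of its vertices. An *$(s,r,q)$-graph* is a bipartite graph with $s$ vertices on each side, together with a partition of its edges into $q\ge1$ induced matchings of size $r$. Parts (b) and (c) below are the constructions of Ruzsa and Szemerédi [13] and of Alon, Moitra and Sudakov [14].

**Lemma 3.** *Let $K(s)=\exp(C\sqrt{\ln 2s})$ with $C$ large enough. An $(s,r,q)$-graph exists*

*(a) with $q=s^2$, if $r=1$;*

*(b) with $rq\ge s^2/K(s)$, if $r\le\max\{1,s/K(s)\}$;*

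*(c) with $rq\ge s^2/2$, if $\varepsilon>0$, $s\ge s_0(\varepsilon)$ and $r\le s^{1-\varepsilon}$.*

*Proof.* For (a), take the complete bipartite graph. For the other parts, note that matchings stay induced when we split them or delete edges.

(b) We may assume $r\ge2$ and $s\ge3$. Let $s'=\lfloor s/3\rfloor$. Behrend [17] gives a set $B\subseteq[s']$ with no nontrivial three-term arithmetic progression and $|B|\ge s'e^{-O(\sqrt{\ln s'})}$. For $y\in[s']$, the matchings $\{(y+b,y+2b):b\in B\}$ are edge-disjoint. If $(y+b,y+2b')$ is an edge of their union, then $2b'-b\in B$, which forces $b=b'$. So they are induced. Cutting each into pieces of size $r\le|B|$ and deleting the remainder keeps at least $s'|B|/2$ edges.

(c) Theorem 2.6 of [14] gives, for each fixed integer $Q\ge2$ and large even $\nu$, a graph on $M=Q^\nu$ vertices that misses $o(M^2)$ edges and splits into at most $M^{1+2\ln(10.5)/\ln Q+o(1)}$ induced matchings. Choose $Q$ with $2\ln(10.5)/\ln Q<\varepsilon/2$, and $\nu$ with $2s\le M\le2Q^2s$. Keep the $(1-o(1))s^2$ edges between two disjoint sets of $s$ vertices. Cutting the matchings into pieces of size $r$ loses $O(rs^{1+\varepsilon/2})=o(s^2)$ edges. ∎

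### C. Eigenbases that see one parameter

**Proposition 4.** *Suppose an $(s,r,q)$-graph exists with $r$ a power of two. Let $L\ge1$ be an integer with $4Ls\le d$ and $m:=Lrq\le c$. Then*
$$\mathfrak R\ge\frac{w_r}{256}\min\left\{\sqrt{kmT},\ T\sqrt{\frac{r}{Ls^3\ln(32sm)}}\right\}.\tag{4}$$

*Proof.* Among the standard basis vectors of $\mathbb C^d$, choose disjoint sets $V_0,V_1,\dots,V_L$ of size $s$ and $2r$ further vectors $|z_{\pm,g}\rangle$, $g\in[r]$. This is possible because $r\le s$ and so $(L+1)s+2r\le4Ls$. For each $i\in[L]$, place a copy of the graph between $V_0$ and $V_i$. Fix a Hadamard matrix $W\in\{\pm1\}^{r\times r}$, so that $WW^\top=rI$.

The $m$ contexts are indexed by triples $j=(i,M,h)$, where $i\in[L]$, $M=\{(u_e,v_e):e\in[r]\}$ is one of the matchings between $V_0$ and $V_i$, and $h\in[r]$. Let $J_i$ be the set of triples with first entry $i$.

*The states.* For $x\in\mathbb R^m$ define the real $s\times s$ matrices
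$$S_j=\sum_{e=1}^rW_{he}|u_e\rangle\langle v_e|,\qquad Y_i=\frac1r\sum_{j\in J_i}x_jS_j .$$
Let $\sigma(x)$ be the symmetric matrix on $V_0\cup\dots\cup V_L$ whose blocks, for distinct $i,i'\in[L]$, are
$$\sigma_{00}=\frac I{2s},\qquad\sigma_{0i}=Y_i,\qquad\sigma_{ii}=\frac I{2Ls},\qquad\sigma_{ii'}=2s\,Y_i^\top Y_{i'} .$$
The last choice is the usual positive completion of a chordal pattern [18]. It makes the Schur complement of $\sigma_{00}$ block diagonal, with blocks $I/(2Ls)-2sY_i^\top Y_i$. Therefore the trace-one matrix
$$\rho(x)=\frac12\sigma(x)+\frac1{4r}\sum_{\pm,\,g}|z_{\pm,g}\rangle\langle z_{\pm,g}|$$
is a state if and only if
$$\|Y_i\|\le\frac1{2s\sqrt L}\quad\text{for all }i\in[L].\tag{5}$$

*The contexts.* For $j=(i,M,h)$, $g\in[r]$ and $\theta\in\{\pm1\}$, put
$$|\phi_{\pm,g}\rangle=\frac1{\sqrt{2r}}\sum_{e=1}^rW_{ge}\big(|u_e\rangle\pm W_{he}|v_e\rangle\big),\qquad|\psi_{\pm,g,\theta}\rangle=\frac{|\phi_{\pm,g}\rangle+\theta|z_{\pm,g}\rangle}{\sqrt2}.$$
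The $4r$ vectors $\psi_{\pm,g,\theta}$ are an orthonormal basis for the span of the $u_e$, $v_e$ and $z_{\pm,g}$. Complete them with the other $d-4r$ standard basis vectors.

Define $O_j$ by assigning the $2r$ largest eigenvalues of $H$ to the vectors $\psi_{+,g,\theta}$, the $2r$ smallest to the vectors $\psi_{-,g,\theta}$, and the rest to the remaining vectors. Then $O_j$ is a unitary conjugate of $H$. Let $P$ be uniform over $j$.

*The outcomes.* Since $M$ is induced, $\langle u_e|Y_i|v_{e'}\rangle=0$ for $e\ne e'$. Since the matchings are edge-disjoint, $\langle u_e|Y_i|v_e\rangle=\frac1r\sum_{h'}W_{h'e}\,x_{(i,M,h')}$. Using $W_{ge}^2=1$ and the orthogonality of the rows of $W$, we get
$$\langle\phi_{\pm,g}|\sigma(x)|\phi_{\pm,g}\rangle=\frac1{4s}+\frac1{4Ls}\pm\frac1r\sum_eW_{he}\langle u_e|Y_i|v_e\rangle=\frac{L+1}{4Ls}\pm\frac{x_j}r .$$
It follows that
$$\langle\psi_{\pm,g,\theta}|\rho(x)|\psi_{\pm,g,\theta}\rangle=\frac1{2r}\Big(p\pm\frac{x_j}2\Big),\qquad p=\frac14+\frac{r(L+1)}{8Ls}\in\Big[\frac14,\frac12\Big].\tag{6}$$
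The probabilities of the remaining eigenvectors are diagonal entries of $\rho(x)$, which do not depend on $x$.

Thus a measurement in the eigenbasis of $O_j$ can be simulated by drawing a symbol from (2) and then randomizing in a way that does not depend on $x$. Moreover, $\operatorname{Tr}(\rho(x)O_j)=\operatorname{Tr}(\rho(0)O_j)+\kappa x_j$ with
$$\kappa=\frac1{4r}\sum_{l=1}^{2r}w_l\ge\frac{w_r}4 .$$
So every QCB policy yields a policy for the classical bandit. The two have the same regret on each instance for which all $\rho_a=\rho(x^{(a)})$ are states.

*Positivity.* Let $\Lambda=\ln(32sm)$, and draw an instance (3) with
$$\Delta=\frac14\min\Big\{\sqrt{km/T},\ \sqrt{r/(Ls^3\Lambda)}\Big\}.$$
This satisfies the hypothesis of Lemma 2. We use the following inequality [19, Theorem 1.5]: for independent uniform signs $\xi_j$ and real $s\times s$ matrices $S_j$,
$$\Pr\Big[\Big\|\sum_j\xi_jS_j\Big\|\ge u\Big]\le2s\,e^{-u^2/(2v)}\quad\text{if}\quad\Big\|\sum_jS_jS_j^\top\Big\|,\ \Big\|\sum_jS_j^\top S_j\Big\|\le v .$$
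In our case $S_jS_j^\top$ and $S_j^\top S_j$ are the projectors onto the left and right vertices of a matching. Within one copy of the graph, a vertex lies in at most $s$ matchings, and each matching gives $r$ contexts. So $v=rs$ is valid for any subset of $J_i$.

Condition on $a_1,\dots,a_m$. For each pair $(a,i)$, with probability at least $1-1/(16m)$, the block $Y_i$ built from $x^{(a)}$ satisfies
$$\|Y_i\|\le\frac\Delta r\sqrt{2rs\Lambda}\le\frac1{2s\sqrt L}.$$
At most $m$ pairs $(a,i)$ have a nonzero block. Hence (5) holds for all actions with probability at least $15/16$. Lemma 2 now gives a valid environment with regret at least $w_r\Delta T/64$, which is (4). ∎

The bound holds even if the learner knows $P$ and is told which of the above eigenvectors occurred. If $H$ is nondegenerate, that eigenvector is the post-measurement state. In this case our lower bounds also apply to learners that keep the measured copies in a quantum memory.

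### D. Regret bounds

**Theorem 5.** *For every $H$, $c$, $k$ and $T$ as in Section II,*
$$\mathfrak R\ge e^{-C\sqrt{\ln\min\{d,T\}}}\;\Phi\qquad\text{and}\qquad\mathfrak R\ge\frac{w_1\sqrt{kTN_1}}{C\sqrt{\ln d}} .$$

*Proof.* Fix an integer $r_0\le d/2$ and let $N=N_{r_0}\ge1$. Define the real numbers
$$\bar r=\min\{r_0,\sqrt N\},\qquad\bar s=\max\{\bar r,N/d\},\qquad\bar L=N/\bar s^2 .$$
Since $N\le d^2$, we have $1\le\bar r\le\bar s\le\sqrt N$, $\bar L\ge1$ and $\bar L\bar s\le d$. We claim that
$$\bar L\bar s^3/\bar r=N\bar s/\bar r\le n/N.\tag{7}$$
If $\bar s=\bar r$, this follows from $N\le\sqrt n$. Otherwise $\bar r<\bar s=N/d\le\sqrt N$, so $\bar r=r_0$, and (7) follows from $N^3\le r_0dn$.

Now round to $s=\max\{1,\lfloor\bar s/4\rfloor\}$ and $L=\max\{1,\lfloor\bar L/4\rfloor\}$. Then
$$\bar s/8\le s\le\bar s,\qquad\bar L/8\le L\le\bar L,\qquad Ls\le\max\{1,\bar L\bar s/4\}\le d/4 .$$
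Write $K=K(s)$, and let $r$ be the largest power of two not exceeding $\min\{\bar r,\max\{1,s/K\}\}$. Then $\bar r/(16K)\le r\le r_0$.

Lemma 3(b) gives a graph for which $N/(512K)\le m\le Ls^2\le N\le c$. By (7), the second term of the minimum in (4) is at least $\sqrt{kTN/(16K\ln(32N^2))}$. Since $w_r\ge w_{r_0}$, Proposition 4 gives
$$\mathfrak R\ge\frac{w_{r_0}}{256}\sqrt{\frac{kTN}{512\,K\ln(32N^2)}}.$$
The first claim follows from $s\le\sqrt N\le\min\{d,T\}$ by maximizing over $r_0$. For $r_0=1$, Lemma 3(a) lets us take $K=1$, which gives the second. ∎

For long horizons the loss is only a constant factor.

**Theorem 6.** *Let $c\ge d^2$. Suppose that $r=1$, or that $\varepsilon>0$, $d\ge d_0(\varepsilon)$ and $1\le r\le d^{1-\varepsilon}$. If $T\ge kd^5(\ln d)/r$, then*
$$\mathfrak R\ge\frac{w_r\,d\sqrt{kT}}{3000}.$$

*Proof.* Take $L=1$ and $s=\lfloor d/4\rfloor\ge d/8$, and let $r'$ be the largest power of two not exceeding $r$. Lemma 3(a), or Lemma 3(c) with $\varepsilon/2$, gives an $(s,r',q)$-graph with $d^2/128\le m\le s^2$. The first term of the minimum in (4) is then at least $d\sqrt{kT/128}$. Since $\ln(32sm)\le3\ln d$, the assumption on $T$ makes the second term at least $d\sqrt{kT}$. Finally, $w_{r'}\ge w_r$. ∎

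## IV. Algorithm

We first build a predictor for observables of bounded rank. We then split each context into such observables and use the predictions to choose actions.

### A. Predicting low-rank observables

Consider the following online problem. In round $t$ a predictor sees a Hermitian matrix $E_t$ and outputs $\hat y_{t,a}\in[-1,1]$ for each $a\in[k]$. It is then given $A_t\in[k]$ and $y_t\in[-1,1]$.

**Lemma 7.** *Suppose the matrices $E_t$ have norm at most $1$, have rank at most $4r$, and take at most $c$ values. There is a predictor such that, for all sequences and all states $\rho_1,\dots,\rho_k$,*
$$\sum_{t=1}^T\Big[(\hat y_{t,A_t}-y_t)^2-\big(\operatorname{Tr}(\rho_{A_t}E_t)-y_t\big)^2\Big]\le CkN_r\ln(dT).\tag{8}$$

*Proof.* We use three standard guarantees, each over any number $T'$ of rounds.

- *Exponential weights* [20, Section 3.3]. Given $M$ experts, with predictions and labels in $[-1,1]$, the total square loss can be kept within $8\ln M$ of the best expert's.
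- *Gradient descent* [21]. For Hermitian $G_t$ and $X$, the iterates $X_1=0$, $X_{t+1}=X_t-\eta G_t$ satisfy $2\sum_t\operatorname{Tr}G_t(X_t-X)\le\|X\|_2^2/\eta+\eta\sum_t\|G_t\|_2^2$.
- *Matrix multiplicative weights* [22]. For Hermitian $G_t$ with $\|G_t\|\le1$ and for $0<\eta\le1$, the states $\omega_t\propto\exp(-\eta\sum_{t'<t}G_{t'})$ satisfy $\sum_t\operatorname{Tr}G_t(\omega_t-\rho)\le\eta T'+(\ln d)/\eta$ for every state $\rho$.

We also need a net. For $D\le d$, take a $(1/T)$-net of the Hilbert–Schmidt unit ball of $\mathbb C^{d\times D}$ with at most $(3T)^{2dD}$ points $F$, and let $\mathcal N_D$ consist of the matrices $FF^\dagger$. Every positive semidefinite matrix of rank at most $D$ and trace at most $1$ is within $2/T$ of $\mathcal N_D$ in trace norm.

We run a separate predictor for each action, updated only when that action is played. The construction depends on which term attains the minimum in $N_r$.

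*Case $N_r=c$.* For each action and each value of $E_t$, run exponential weights over the multiples of $1/T$ in $[-1,1]$. The left side of (8) is at most $8kc\ln(3T)+4$.

*Case $N_r=d^2$.* Run exponential weights over the predictions $\operatorname{Tr}(\tau E_t)$, $\tau\in\mathcal N_d$. This gives at most $16kd^2\ln(3T)+8$.

*Case $N_r=\sqrt n$.* As in [8], predict $\hat y=\operatorname{Tr}(\omega_tE_t)$, with $G_t=\frac12(\hat y-y_t)E_t$ and $\eta=n^{-1/2}$. By convexity, the summand of (8) is at most $4\operatorname{Tr}G_t(\omega_t-\rho_{A_t})$. Summing over actions gives at most $4k\sqrt n\,(1+\ln d)$.

*Case $N_r=(rdn)^{1/3}$.* From $N_r\le\sqrt n$ and $N_r\le d^2$ we get $1\le N_r/d\le d$. Let $D=\lceil N_r/d\rceil$. Split $\rho_a$ into the part with its $D$ largest eigenvalues and a remainder $X$. Since $\|X\|\le1/D$ and $\operatorname{Tr}X\le1$, we can write
$$\rho_a=\tau+X+Z,\qquad\tau\in\mathcal N_D,\qquad\|X\|_2^2\le1/D,\qquad\|Z\|_1\le2/T .$$

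To each $\tau\in\mathcal N_D$ we attach an expert that learns $X$ by gradient descent. It computes $\zeta=\operatorname{Tr}((\tau+X_t)E_t)$, predicts the nearest point $\hat y\in[-1,1]$, and uses $G_t=(\hat y-y_t)E_t$. Here $\|G_t\|\le2$ and $\|G_t\|_2^2\le16r$.

The clipping ensures $(\hat y-y_t)(\hat y-\zeta)\le0$. With $f=\operatorname{Tr}(\rho_aE_t)$, the expert with the correct $\tau$ therefore satisfies
$$(\hat y-y_t)^2-(f-y_t)^2\le2(\hat y-y_t)(\zeta-f)\le2\operatorname{Tr}G_t(X_t-X)+8/T .$$
Combine the experts by exponential weights and take $\eta=(rDn)^{-1/2}$. Summing over actions, the left side of (8) is at most
$$16kdD\ln(3T)+\frac k{D\eta}+16\eta rT+8=16kdD\ln(3T)+17k\sqrt{rn/D}+8 .$$
This proves (8), because $dD\le2N_r$ and $\sqrt{rn/D}\le\sqrt{rdn/N_r}=N_r$. ∎

### B. Spectral layers

Let $\mu=\lambda_{\lceil d/2\rceil}$ and $J=\lfloor\log_2(d/2)\rfloor$. Put $u_\ell=w_{2^\ell}$ for $0\le\ell\le J$ and $u_{J+1}=0$. For each $\ell$ with $u_\ell>0$, define
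$$g_\ell(\lambda)=\frac{\lambda-\mu}{u_\ell}\,\mathbb I\{u_{\ell+1}<|\lambda-\mu|\le u_\ell\}.$$
Whenever $r\le i\le d+1-r$, we have $|\lambda_i-\mu|\le w_r$. Hence every context satisfies
$$O_t=\mu I+\sum_\ell u_\ell\,g_\ell(O_t),\qquad\|g_\ell(O_t)\|\le1,\qquad\operatorname{rank}g_\ell(O_t)\le4\cdot2^\ell .\tag{9}$$
For $\ell=J$, the rank bound holds because $d<2^{J+2}$.

One energy measurement serves all layers, since $g_\ell(R_t)$ is an outcome of measuring $g_\ell(O_t)$. We select actions by the inverse gap weighting rule of [7, 9].

**Algorithm 1** (parameter $\beta>0$). For each layer $\ell$, run the predictor of Lemma 7 with $r=2^\ell$. In round $t$:

1. Give $g_\ell(O_t)$ to predictor $\ell$ and collect its outputs $\hat y^{(\ell)}_{t,a}$.
2. Set $\hat f_{t,a}=\mu+\sum_\ell u_\ell\hat y^{(\ell)}_{t,a}$, and let $b$ maximize $\hat f_{t,b}$.
3. Play each $a\ne b$ with probability $p_a=1/(k+\beta(\hat f_{t,b}-\hat f_{t,a}))$, and $b$ with the remaining probability $p_b$.
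4. Observe $R_t$ and give $(A_t,g_\ell(R_t))$ to predictor $\ell$.

**Theorem 8.** *For a suitable $\beta$ depending only on $H,c,k$ and $T$, Algorithm 1 has regret at most*
$$C\sqrt{k\ln(dT)}\,(\ln d)\,\Phi .$$
*This holds in every environment, even if the contexts are chosen adaptively from a set of at most $c$ conjugates of $H$.*

*Proof.* We may assume $w_1>0$. Let $f_{t,a}=\operatorname{Tr}(\rho_aO_t)$. Given the past, $O_t$ and $A_t$, the label $g_\ell(R_t)$ has mean $\operatorname{Tr}(\rho_{A_t}g_\ell(O_t))$. Taking expectations in (8) therefore gives
$$\mathbb E\sum_t\Big(\hat y^{(\ell)}_{t,A_t}-\operatorname{Tr}\big(\rho_{A_t}g_\ell(O_t)\big)\Big)^2\le CkN_{2^\ell}\ln(dT).$$
By (9) and Minkowski's inequality,
$$\mathbb E\sum_t(\hat f_{t,A_t}-f_{t,A_t})^2\le\mathcal E:=Ck\ln(dT)\Big(\sum_\ell u_\ell\sqrt{N_{2^\ell}}\Big)^2.$$

We now repeat the calculation of [9]. Fix a round and drop the index $t$. Let $*$ be an optimal action, $\delta_a=\hat f_a-f_a$ and $\Gamma_a=\hat f_b-\hat f_a\ge0$. The regret of the round is
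$$\sum_ap_a(f_*-f_a)=\sum_ap_a\Gamma_a+\sum_ap_a\delta_a-\delta_*-\Gamma_* .$$
The first sum is at most $(k-1)/\beta$, and the second is at most $\frac1{2\beta}+\frac\beta2\sum_ap_a\delta_a^2$. Since $p_b\ge1/k$, we always have $1/p_*\le k+\beta\Gamma_*$. Thus
$$-\delta_*-\Gamma_*\le\frac1{2\beta p_*}+\frac\beta2p_*\delta_*^2-\Gamma_*\le\frac k{2\beta}+\frac\beta2p_*\delta_*^2 .$$
The round contributes at most $2k/\beta+\beta\sum_ap_a\delta_a^2$, so the total regret is at most $2kT/\beta+\beta\mathcal E$. Take $\beta=\sqrt{2kT/\mathcal E}$ and use $\sum_\ell u_\ell\sqrt{kTN_{2^\ell}}\le(J+1)\Phi$. ∎

## V. Recommending states by energy and by fidelity

In this section $c=\infty$, and $k$ is fixed unless stated otherwise. We write $\approx$ for equality up to a factor $d^{o(1)}\sqrt{\ln T}$. Theorems 5 and 8 give $\mathfrak R\approx\Phi$.

### A. Nondegenerate Hamiltonians

Let the eigenvalues be equally spaced from $1$ to $-1$, so that $w_r\ge1$ for $r\le d/4$. Then
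$$\mathfrak R\approx\min\{T^{3/4},\ d\sqrt T\}.$$
The two-valued spectrum of a Pauli observable gives the same expression. The $d$ distinct outcomes therefore bring no polynomial saving. Moreover, for every $k$, every $\varepsilon>0$ and large $d$, Theorem 6 gives $\mathfrak R=\Omega(d\sqrt{kT})$ for both spectra once $T\ge kd^{4+\varepsilon}$.

A condition of this kind on $T$ is necessary. Theorem 2 of [1] derives the bound $\Omega(d\sqrt{kT})$ from Pauli contexts for all $T\ge kd^2$. At $k=2$ and $T=2d^2$ this would be $\Omega(d^2)$, whereas Theorem 8 gives $\tilde O(d^{3/2})$. The matrices used in that proof need not be positive semidefinite at such short horizons.

### B. Projectors

If $H$ is a projector of rank $r\le d/2$, the task is to recommend the state with the largest weight in a given subspace. Here
$$\mathfrak R\approx\begin{cases}T^{3/4},&T\le r^2d^2,\\ (rd)^{1/6}\,T^{2/3},&r^2d^2\le T\le d^5/r,\\ d\sqrt T,&T\ge d^5/r.\end{cases}$$
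For $r=1$ this is recommendation by fidelity, and the second bound of Theorem 5 makes all three regimes tight up to logarithmic factors. At $T=d^4$ the regret is $\tilde\Theta(d^{17/6})$, while both general upper bounds, $T^{3/4}$ and $d\sqrt T$, equal $d^3$.

### C. Power-law spectra

Let $\lambda_i=i^{-\alpha}$ for a fixed $0<\alpha<1/6$. Then $w_r\le r^{-\alpha}$, with equality up to a constant depending on $\alpha$ when $r\le d/4$. Taking $r$ of order $\sqrt T/d$ and $d^5/T$, respectively, maximizes (1) up to constants and gives
$$\mathfrak R\approx\begin{cases}d^{\alpha}\,T^{3/4-\alpha/2},&d^2\le T\le d^4,\\ d^{1-5\alpha}\,T^{1/2+\alpha},&d^4\le T\le d^5.\end{cases}$$
Together with the projectors, these examples realize every exponent of $T$ between $1/2$ and $3/4$ over some range of horizons.

## VI. Outlook

For a fixed number of actions and worst-case eigenbases, the spectral spread determines the minimax regret up to subpolynomial factors. Two gaps remain. The first is the factor $\sqrt k$ between Theorems 5 and 8. The second is the factor $e^{O(\sqrt{\ln d})}$ inherited from Lemma 3(b). Our construction cannot be made lossless by choosing better graphs, because a graph of positive density cannot split into induced matchings of linear size [13]. We do not know whether a similar obstruction applies to general eigenbases.

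It would also be useful to attain the $T^{2/3}$ rate in polynomial time, since our predictor enumerates a net. Finally, the lower bounds leave open how much a learner gains from resolving energy levels when the contexts are required to be local Hamiltonians.

## References

[1] S. Brahmachari, J. Lumbreras and M. Tomamichel, Quantum contextual bandits and recommender systems for quantum data, *Quantum Mach. Intell.* 6, 58 (2024). We refer to the statements in arXiv:2301.13524v1.

[2] J. Lumbreras, E. Haapasalo and M. Tomamichel, Multi-armed quantum bandits: Exploration versus exploitation when learning properties of quantum states, *Quantum* 6, 749 (2022).

[3] J. Lumbreras, *Bandits roaming Hilbert space*, PhD thesis, arXiv:2509.24569.

[4] W. Chu, L. Li, L. Reyzin and R. Schapire, Contextual bandits with linear payoff functions, AISTATS (2011).

[5] J. Acharya, A. Dharmavarapu, Y. Liu and N. Yu, Pauli measurements are not optimal for single-copy tomography, arXiv:2502.18170.

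[6] A. Lowe and A. Nayak, Lower bounds for learning quantum states with single-copy measurements, arXiv:2207.14438.

[7] N. Abe and P. M. Long, Associative reinforcement learning using linear probabilistic concepts, ICML (1999).

[8] S. Aaronson, X. Chen, E. Hazan, S. Kale and A. Nayak, Online learning of quantum states, NeurIPS (2018).

[9] D. J. Foster and A. Rakhlin, Beyond UCB: Optimal and efficient contextual bandits with regression oracles, ICML (2020).

[10] Y. Chen and X. Wang, More practical and adaptive algorithms for online quantum state learning, arXiv:2006.01013.

[11] A. Bansal and J. Liu, Online learning of quantum states under structure, arXiv:2608.05740.

[12] S. H. Ng, The single-copy quantum bandit is classical: An exact spectral collapse, arXiv:2609.40339.

[13] I. Z. Ruzsa and E. Szemerédi, Triple systems with no six points carrying three triangles, *Colloq. Math. Soc. János Bolyai* 18, 939 (1978).

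[14] N. Alon, A. Moitra and B. Sudakov, Nearly complete graphs decomposable into large induced matchings and their applications, arXiv:1111.0253.

[15] A. V. Knyazev and M. E. Argentati, Rayleigh–Ritz majorization error bounds with applications to FEM, *SIAM J. Matrix Anal. Appl.* 31, 1521 (2010).

[16] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire, The nonstochastic multiarmed bandit problem, *SIAM J. Comput.* 32, 48 (2002).

[17] F. A. Behrend, On sets of integers which contain no three terms in arithmetical progression, *Proc. Natl. Acad. Sci. USA* 32, 331 (1946).

[18] R. Grone, C. R. Johnson, E. M. Sá and H. Wolkowicz, Positive definite completions of partial Hermitian matrices, *Linear Algebra Appl.* 58, 109 (1984).

[19] J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12, 389 (2012).

[20] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press (2006).

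[21] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, ICML (2003).

[22] S. Arora and S. Kale, A combinatorial, primal-dual approach to semidefinite programs, *J. ACM* 63, 12 (2016).
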